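# The Minimax Estimation Error of Measure-Consistent Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measure consistency regularization (MCR) fits an imputation model to $n$ fully observed samples while asking $m$ imputed samples to resemble them in a neural net distance. Wang and Shahrampour bounded its estimation error under interpolation and compatibility conditions. For critics of size $k$, predictors of size $D\ge k$, and $N=n+m$, their bound has order $\sqrt{k/n}+\sqrt{D/N}$.

We determine the minimax estimation error up to absolute constants, logarithms included, as a function of $n,m,k,D$ and the noise level. For noiseless data and $D\le n$, it equals the earlier bound multiplied by $\sqrt{D/n}$, apart from logarithms. It is attained by centering the MCR penalty at a pilot predictor. For arbitrary function classes, the centered objective recovers the order of the earlier bound without interpolation or compatibility. We also prove that the original MCR objective, and every supervised learner with output in the predictor class, can be worse by a polynomial factor.

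**Index Terms:** Imputation, Neural Net Distance, Measure Consistency Regularization, Minimax Rate, Semi-Supervised Learning

## I. Introduction

In many datasets, one group of features is recorded for every sample and a second group for only a few. Imputation learns to predict the second group from the first. The data consist of a fully observed set $\mathbf D_l=\{(x_i,z_i)\}_{i=1}^n$ and a partially observed set $\mathbf D_u=\{x_i\}_{i=n+1}^{n+m}$. Several successful methods [3], [4] use incomplete records during training by making imputed and observed data agree in distribution.

Wang and Shahrampour [1] named this principle *measure consistency regularization* (**MCR**) and analyzed it in the *neural net distance* (**NND**) of [2]. Let $\mathcal F$ be the predictor class, $\mathcal G$ the critic class, and $\mathcal H=\{x\mapsto g(x,f(x)):g\in\mathcal G,f\in\mathcal F\}$. Under one interpolation and two compatibility assumptions, their main theorem bounds the estimation error of MCR by

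$$
4\hat{\mathfrak R}_n(\mathcal G)+\frac{\Delta}{\sqrt n}+\min\Big\{2\hat{\mathfrak R}_n(\mathcal H)+\frac{\Delta}{2\sqrt n},\ 4\hat{\mathfrak R}_{N}(\mathcal H)+\frac{\Delta}{\sqrt N}\Big\},\tag{1}
$$

where $N=n+m$ and $\Delta$ is a concentration constant. For classes of dimensions $k\le D$, this has order $\sqrt{k/n}+\sqrt{D/N}$. For noiseless data, classical results [23] also give every interpolant an error of order $D/n$, up to logarithms.

These bounds leave two questions open: what is the best achievable error, and do partially observed samples reduce the error itself rather than an upper bound on it? We answer both.

- We introduce a centered MCR objective and prove an oracle inequality for arbitrary classes (Theorem 1). It implies (1), up to a constant and with worst-case complexities, without any of the three assumptions (Corollary 2).
- For noiseless data, we improve (1) to the product
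$$\sqrt{D/n}\,\big(\sqrt{k/n}+\sqrt{D/N}\big),$$
up to logarithms (Theorem 3). When $k\ll D\ll n\ll N$, this is smaller than both earlier bounds.
- We determine the minimax rate at every noise level, with no logarithmic gap (Theorem 4). This shows how many partially observed samples are useful, and that supervised learners cannot replace them.
- We prove that the original MCR objective misses this rate for every penalty weight (Theorem 5).

### Preliminaries and Notations

All samples are independent. Those in $\mathbf D_l$ have law $\pi$ on $\mathcal X\times\mathcal Z$, where $\mathcal Z\subset\mathbb R^{d_z}$. Those in $\mathbf D_u$ have the marginal law $\mu$ of $x$. We take $n\ge4$ and $m\ge0$.

We write $\pi g$ for the integral of $g$, $\pi^f$ for the law of $(x,f(x))$, and $d_{\mathcal G}(P,Q)=\sup_{g\in\mathcal G}|Pg-Qg|$. As in [1], the risk is $R(f)=d_{\mathcal G}(\pi,\pi^f)$. A learner outputs some $\hat f\in\mathcal F$, and its *estimation error* is

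$$\mathcal E(\hat f)=R(\hat f)-\inf_{f\in\mathcal F}R(f).$$

With independent uniform signs $\zeta_i$, the empirical Rademacher complexity is $\hat{\mathfrak R}_M(\mathcal U)=\mathbb E_\zeta\sup_{u\in\mathcal U}M^{-1}\sum_{i\le M}\zeta_iu(y_i)$. Its mean over the sample is $\mathfrak R_M$, and its supremum over all samples is $\bar{\mathfrak R}_M$. The symbols $C,c,\lesssim,\asymp$ involve only absolute constants. Suprema and selected minimizers are assumed measurable.

| Symbol | Meaning |
|---|---|
| $k,\ D$ | Sizes of the critic and predictor classes |
| $\sigma$ | Root mean-squared error attainable in $\mathcal F$ |
| $r_n$ | $\min\{1,\sqrt{D/n}\}$ |
| $L_n$ | $\ln(e+n/D)$ |
| $\ell$ | $\ln(e/\delta)$, for failure probability $\delta\in(0,1)$ |

## II. Centered Measure Consistency Regularization

### A. The Original Objective

Let $\pi_l$ be the empirical measure of $\mathbf D_l$, and let $\pi_u^f$ be that of $\mathbf D_u$ after imputation by $f$. For a supervised loss $\mathcal L$, the estimator of [1] minimizes

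$$\pi_l\mathcal L^f+\lambda_d\,d_{\mathcal G}(\pi_l,\pi_u^f).\tag{2}$$

The two measures are built on different inputs. Their distance is therefore typically of order at least $n^{-1/2}$ even for a perfect predictor, and minimizing it makes $f$ compensate for sampling noise in $x$.

### B. The Pilot

Set aside three blocks of $n_0=\lfloor n/4\rfloor$ fully observed samples. Apply the same least-squares rule over $\mathcal F$ to each block, obtaining $f_1,f_2,f_3$. Let $\epsilon_{\mathcal L}$ be the average of their training mean-squared errors.

At each $x$, find the first pair $i<j$ minimizing $\|f_i(x)-f_j(x)\|$ and put $p(x)=f_i(x)$. The *pilot* $p$ need not belong to $\mathcal F$. We write $\rho^2=\pi\|z-p(x)\|^2$ for its mean-squared error.

### C. The Centered Objective

Let $\hat\pi$ be the empirical measure of the remaining $n'=n-3n_0\ge n/4$ pairs. Let $\hat\mu$ be the empirical measure of their inputs together with $\mathbf D_u$, which makes $N'=n'+m\ge N/4$ points. Define

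$$
\begin{aligned}
v_g(x,z)&=g(x,z)-g(x,p(x)),\\
h_{g,f}(x,a)&=g(x,f(x))-g(x,a),\qquad w_f(x,a)=\|f(x)-a\|^2 .
\end{aligned}
$$

When $h_{g,f}$ or $w_f$ is integrated against $\mu$ or $\hat\mu$, we take $a=p(x)$. Then $R(f)=\sup_g|\pi v_g-\mu h_{g,f}|$.

For $\lambda\in(0,1]$, *centered MCR* returns an $\hat f\in\mathcal F$ that minimizes

$$\lambda\,\hat\mu w_f+\hat R(f),\qquad \hat R(f):=\sup_{g\in\mathcal G}|\hat\pi v_g-\hat\mu h_{g,f}|,\tag{3}$$

up to an optimality gap $\epsilon_d\ge0$. Like (2), this combines a loss with an adversarial penalty. Each term of the penalty now compares two values of a critic at the same input.

## III. Literature Review

**I) Measure Consistency and Neural Net Distance:** The problem, the risk and the benchmark (1) are those of [1], whose analysis is related to that of generative adversarial networks in [2], [5]. Chong and Feng [6] study distribution matching with unpaired *responses*, a different sampling model.

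For binary outcomes, small $R(f)$ corresponds to outcome indistinguishability [7]. Its sample complexity is studied in [8], [9], and Noarov and Roth [10] obtain deterministic predictors from $\tilde O(\ln|\mathcal G|/\epsilon^2)$ samples. Those results concern noisy outcomes and do not give a trade-off between $n$ and $m$ for predictors confined to $\mathcal F$. The role of unlabeled data in learning within a class is studied, for pointwise losses, in [22].

**II) Centering at a Pilot:** Correcting a plug-in average by the mean residual is the difference estimator of survey sampling [11]. It also underlies augmented estimators for missing data [12] and prediction-powered inference [13]. Replay estimation in imitation learning [15] similarly improves the targets of moment matching using a fitted model. In Monte Carlo integration under a known input law, such corrections are known to multiply an approximation rate by a sampling rate [14].

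We borrow this idea. Our contribution is the minimax rate when the input law is unknown, the error is uniform over nonlinear critics, and the output must lie in $\mathcal F$.

**III) Fast Rates:** The pilot adapts the majority-of-three learner of Aden-Ali et al. [16]. See [17] for its high-probability analysis and [18] for a median-of-three version. We prove the vector-valued estimate we need, using the reduction in [16] to the squared mean error function. Our localization follows the offset and local Rademacher methods [19], [20]. One of our lower bounds refines the hidden-point constructions used against proper learners [21].

## IV. Finite-Sample Estimation-Error Analysis

### A. Arbitrary Function Classes

**Assumption 1.** The set $\mathcal Z$ has diameter at most $1$, the class $\mathcal G$ is symmetric, and every $g\in\mathcal G$ is $1$-Lipschitz in $z$.

After rescaling, this is implied by Assumption 1 of [1]. For diameter $B_z$ and Lipschitz constant $B_g$, risks are multiplied by $B_gB_z$. Note that $R(f)\le\pi\|z-f(x)\|\le1$.

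**Definition 1.** Let $\mathcal T$ be a family of pairs of functions $(h,w)$ with $h^2\le w\le1$. Its *local complexity* is

$$
\Omega_M(\mathcal T,\lambda)=\sup_{y_1,\dots,y_M}\ \sup_{0<r\le1}\Big[\hat{\mathfrak R}_M\Big(\Big\{h+\tfrac\lambda2w:\ (h,w)\in\mathcal T,\ \tfrac1M\textstyle\sum_iw(y_i)\le r^2\Big\}\Big)-\tfrac{\lambda r^2}{8}\Big]_+,
$$

where an empty class has complexity zero. We put $\mathcal T_{\mathcal G}=\{(h_{g,f},w_f):g\in\mathcal G,f\in\mathcal F\}$.

**Theorem 1.** *Suppose Assumption 1 holds. Fix any pilot $p:\mathcal X\to\mathcal Z$, any $\lambda\in(0,1]$ and any $f\in\mathcal F$. With probability at least $1-\delta$,*

$$
R(\hat f)-R(f)\le\epsilon_d+C\Big[\mathfrak R_{n'}(\{v_g\}_{g\in\mathcal G})+\rho\sqrt{\frac\ell n}+\frac\ell n+\lambda\,\mu w_f+\Omega_{N'}(\mathcal T_{\mathcal G},\lambda)+\frac{\ell}{\lambda N}\Big].
$$

**Corollary 2.** *Suppose Assumption 1 holds and $\lambda=\min\{1,\sqrt{\ell/N}\}$. With probability at least $1-\delta$,*

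$$\mathcal E(\hat f)\le\epsilon_d+C\Big[\bar{\mathfrak R}_n(\mathcal G)+\min\{\bar{\mathfrak R}_n(\mathcal H),\bar{\mathfrak R}_N(\mathcal H)\}+\sqrt{\ell/n}\Big].$$

Corollary 2 has the form of (1) and uses none of Assumptions 2–4 of [1]. It is also free of the training-loss term and the incompatibility term $\xi$ that appear in [1, Theorem 2]. Since the optimality gap enters only additively, we take $\epsilon_d=0$ in the remaining statements.

### B. Ideal Regime

To evaluate the local terms, we measure the two classes by numbers $1\le k\le D$, with $D\ge2$.

**Assumption 2.** For every finite sequence $(x_i,z_i,z_i')$,

$$\mathbb E_\zeta\sup_{g\in\mathcal G}\sum_i\zeta_i\big(g(x_i,z_i)-g(x_i,z_i')\big)\le\Big(k\sum_i\|z_i-z_i'\|^2\Big)^{1/2}.$$

**Assumption 3.** For every finitely supported probability measure $Q$ and every $\eta\in(0,1]$, the class $\mathcal F$ contains an $\eta$-net in $L_2(Q)$ with at most $(e/\eta)^D$ elements.

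Assumption 2 holds with $k=1$ for the maximum mean discrepancy of the unit-bandwidth Gaussian kernel, and with $k=2\ln|\mathcal G|$ for a finite class. By [25, Theorem 2.6.7] and Dudley's inequality, it also holds with $k$ proportional to the pseudo-dimension of $\{g(x,z)-g(x,z')\}$. Assumption 3 holds with $D$ proportional to $\ln(ed_z)$ times the sum of the coordinate pseudo-dimensions of $\mathcal F$. Both assumptions therefore cover ReLU networks of fixed architecture [24]. For the class of all Lipschitz critics, only Section IV-A applies in general.

**Theorem 3.** *Suppose Assumptions 1–3 hold and the pilot is that of Section II-B. Each of the following holds with probability at least $1-\delta$.*

1. *For any $\pi$, with $\lambda=\min\{1,\sqrt{(D+\ell)/N}\}$,*
$$\mathcal E(\hat f)\lesssim\sqrt{\epsilon_{\mathcal L}+\frac{DL_n+\ell}{n}}\ \sqrt{\frac{k+\ell}{n}}+\sqrt{\frac{D+\ell}{N}} .$$
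2. *If $z=f_0(x)$ almost surely for some $f_0\in\mathcal F$, then with $\lambda=\sqrt{n/N}$,*
$$\mathcal E(\hat f)\lesssim\sqrt{\frac{DL_n+\ell}{n}}\left(\sqrt{\frac{k+\ell}{n}}+\sqrt{\frac{DL_n+\ell}{N}}\right).$$

The interpolation assumption of [1] gives $\epsilon_{\mathcal L}=0$. Under that assumption, part 1 multiplies the term of (1) that does not decrease with $m$ by $\sqrt{(DL_n+\ell)/n}$. In the well-specified deterministic setting, part 2 applies this factor to the whole bound, with a weight $\lambda$ that depends only on the sample sizes.

### C. Non-ideal Regime and the Minimax Rate

For $\sigma\in[0,1]$, let $\mathcal P_\sigma$ be the set of laws $\pi$ such that $\pi\|z-f(x)\|^2\le\sigma^2$ for some $f\in\mathcal F$. Thus $\sigma=0$ is the noiseless case, and $\sigma=1$ imposes no restriction. Define

$$\mathcal M=\sup_{(\mathcal X,\mathcal Z,\mathcal F,\mathcal G)}\ \inf_{\hat f}\ \sup_{\pi\in\mathcal P_\sigma}\mathbb E\,\mathcal E(\hat f).$$

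The outer supremum is over problems satisfying Assumptions 1–3. The infimum is over all learners with output in $\mathcal F$, possibly randomized. The following is our main result.

**Theorem 4.** *For all $n\ge4$, $m\ge0$, $1\le k\le D$, $D\ge2$ and $\sigma\in[0,1]$,*

$$
\mathcal M\asymp\min\left\{1,\ (\sigma+r_n)\sqrt{\frac kn}+\min\Big\{\sigma,\sqrt{\frac DN}\Big\}+r_n\sqrt{\frac{DL_n}{N}}+\frac{DL_n}{N}\right\}.\tag{4}
$$

*Centered MCR attains the upper bound, with $\lambda=\min\{1,r_n^{-1}\sqrt{DL_n/N}\}$ if $\sigma\le\sqrt{D/N}$, and with $\lambda=\sqrt{D/N}$ otherwise.*

For $\sigma=0$ and $D\le n$, the theorem reads

$$\mathcal M\asymp\frac{\sqrt{kD}}{n}+D\sqrt{\frac{L_n}{nN}}+\frac{DL_n}{N}.\tag{5}$$

Without partially observed data, the rate is $DL_n/n$. It decreases to $\sqrt{kD}/n$, and $N\gtrsim nDL_n/k$ is necessary and sufficient to reach this value. The classes in the corresponding lower bound do not depend on $m$. Hence, on a single pair $(\mathcal F,\mathcal G)$, centered MCR with enough partially observed data beats every supervised learner by a factor of order at least $L_n\sqrt{D/k}$.

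Theorem 4 also identifies where (1) has the right order. If $\sigma\asymp1$ or $D\ge n$, then $\mathcal M\asymp\min\{1,\sqrt{k/n}+\sqrt{D/N}\}$.

## V. Limits of the Original Objective

A sharper analysis of (2) cannot yield the rate (5).

**Theorem 5.** *There is an absolute constant $C_1$ with the following property. Let $1\le k\le D\le n$ and $D\ge2$. There are a problem satisfying Assumptions 1–3 and a law $\pi\in\mathcal P_0$ such that, for all $m\ge C_1n^2$ and $\lambda_d>0$, every minimizer $f_u^*$ of (2) with squared or absolute loss satisfies*

$$\mathbb E\,\mathcal E(f_u^*)\gtrsim\min\Big\{\frac Dn,\sqrt{\frac kn}\Big\}.$$

On the same problem, (5) gives centered MCR an error $O(\sqrt{kD}/n)$. For example, take $k=1$, $D=\sqrt n$ and $m\ge C_1n^2$. The worst-case noiseless errors are then as follows.

| Learner | Expected estimation error |
|---|---|
| Best supervised learner with output in $\mathcal F$ | $\asymp n^{-1/2}\ln n$ |
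| Original MCR, any $\lambda_d>0$ | $\gtrsim n^{-1/2}$ |
| Centered MCR | $\asymp n^{-3/4}$ |

## VI. Conclusion

We determined the minimax estimation error of imputation in neural net distance and showed that a centered MCR objective attains it. For noiseless data, the optimal rate is, up to logarithms, the product of the supervised and MCR bounds of [1]. The lower bounds show that partially observed data reduce the achievable error, and that the original objective can forfeit this gain.

These guarantees are statistical. We have not optimized the constants or studied the cost of solving (3). Sharp rates for classes outside Assumptions 2 and 3 remain open.

## References

[1] Y. Wang and S. Shahrampour, "Theoretical analysis of measure consistency regularization for partially observed data," arXiv:2602.01437, 2026.

[2] S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang, "Generalization and equilibrium in generative adversarial nets (GANs)," *ICML*, 2017.

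[3] J. Yoon, J. Jordon, and M. van der Schaar, "GAIN: Missing data imputation using generative adversarial nets," *ICML*, 2018.

[4] B. Muzellec, J. Josse, C. Boyer, and M. Cuturi, "Missing data imputation using optimal transport," *ICML*, 2020.

[5] K. Ji, Y. Zhou, and Y. Liang, "Understanding estimation and generalization error of generative adversarial networks," *IEEE Trans. Inf. Theory*, 2021.

[6] K. Y. Chong and L. Feng, "Semi-supervised generative learning via latent space distribution matching," arXiv:2603.04223, 2026.

[7] C. Dwork, M. Kim, O. Reingold, G. Rothblum, and G. Yona, "Outcome indistinguishability," *STOC*, 2021.

[8] L. Hu, C. Peale, and O. Reingold, "Metric entropy duality and the sample complexity of outcome indistinguishability," *ALT*, 2022.

[9] L. Hu and C. Peale, "Comparative learning: A sample complexity theory for two hypothesis classes," *ITCS*, 2023.

[10] G. Noarov and A. Roth, "Optimal deterministic multicalibration and omniprediction," arXiv:2606.20557, 2026.

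[11] C. Cassel, C.-E. Särndal, and J. Wretman, "Some results on generalized difference estimation and generalized regression estimation for finite populations," *Biometrika*, 1976.

[12] J. Robins, A. Rotnitzky, and L. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *J. Amer. Statist. Assoc.*, 1994.

[13] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, and T. Zrnic, "Prediction-powered inference," *Science*, 2023.

[14] J. Blanchet, H. Chen, Y. Lu, and L. Ying, "When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality," arXiv:2305.16527, 2023.

[15] G. Swamy et al., "Minimax optimal online imitation learning via replay estimation," *NeurIPS*, 2022.

[16] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy, "Majority-of-three: The simplest optimal learner?" *COLT*, 2024.

[17] D. Rawal and N. Zhivotovskiy, "Majority-of-three is optimal," arXiv:2606.13614, 2026.

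[18] M. M. Høgsgaard, K. G. Larsen, and L.-Y. Zou, "The interplay between interpolation and aggregation in regression: Optimal sample complexity," arXiv:2605.29819, 2026.

[19] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," *COLT*, 2015.

[20] P. Bartlett, O. Bousquet, and S. Mendelson, "Local Rademacher complexities," *Ann. Statist.*, 2005.

[21] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," *COLT*, 2020.

[22] J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng, "Proper learnability and the role of unlabeled data," *ALT*, 2025.

[23] D. Haussler, "Decision theoretic generalizations of the PAC model for neural net and other learning applications," *Inform. Comput.*, 1992.

[24] P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *JMLR*, 2019.

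[25] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[26] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[27] A. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix: Omitted Proofs

Besides textbook inequalities, we use three results.

- **Convex concentration** [26, Theorem 6.10]. If $S$ is convex and $b$-Lipschitz on $\mathbb R^M$, then $\mathbb P(S(\zeta)>\mathbb ES(\zeta)+t)\le e^{-t^2/(8b^2)}$.
- **Talagrand's inequality** [20, Theorem 2.1]. If the functions in $\mathcal U$ take values in $[-1,1]$ and have variance at most $\rho^2$, then with probability at least $1-e^{-t}$,
$$\sup_{u\in\mathcal U}(P-P_M)u\le4\mathfrak R_M(\mathcal U)+\rho\sqrt{2t/M}+8t/(3M).$$
Here $P_M$ is the empirical measure of $M$ independent draws from $P$.
- **Assouad's lemma** [27, Theorem 2.12]. Suppose laws indexed by $s\in\{\pm1\}^d$ have Kullback–Leibler divergence at most $1/2$ between neighbors. Then every estimator satisfies $\max_s\mathbb E_s\mathrm{Ham}(\hat s,s)\ge d/4$, where $\mathrm{Ham}$ is the Hamming distance.

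### Proof of Theorem 1

**Lemma 6.** *Let $\mathcal T$ be as in Definition 1, let $\lambda\in(0,1]$, and put $W=\sup_{(h,w)\in\mathcal T}\{(P-P_M)h-\lambda P_Mw\}$. With probability at least $1-\delta$,*

$$W\le2\,\Omega_M(\mathcal T,\lambda)+\frac{C\ell}{\lambda M}.$$

*Proof.* Write $\Omega=\Omega_M(\mathcal T,\lambda)$ and $u=h+\lambda w/2$, so that $|u|\le\frac32\sqrt w$. We have

$$(P-P_M)h-\lambda P_Mw=(P-P_M)u-\tfrac\lambda2(P+P_M)w .$$

Use Jensen's inequality to replace $P$ by an independent empirical measure $P_M'$. The term $(P_M'+P_M)w$ is unchanged when corresponding points of the two samples are swapped. Random swaps and the Cauchy–Schwarz inequality therefore give, for $\theta>0$,

$$\mathbb Ee^{\theta W}\le\mathbb Ee^{2\theta\tilde W},\qquad\tilde W=\sup_{\mathcal T}\Big\{\frac1M\sum_i\zeta_iu(y_i)-\frac\lambda2P_Mw\Big\}.\tag{6}$$

Condition on the sample. Let $S(r)$ be the supremum of $M^{-1}\sum_i\zeta_iu(y_i)$ over pairs with $P_Mw\le r^2$, ignoring radii for which there are none. It is convex and $3r/(2\sqrt M)$-Lipschitz in $\zeta$. Moreover, $\mathbb ES(r)\le\Omega+\lambda r^2/8$ for every $r>0$. Convex concentration gives

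$$\mathbb P\big(S(r)>\Omega+\lambda r^2/4\big)\le\exp(-\lambda^2Mr^2/1152).$$

Fix $s\ge1$ and apply this at $r_j^2=2^js/(\lambda^2M)$ for all $j\ge0$. The failure probabilities sum to at most $Ce^{-s/1152}$.

Suppose no failure occurs. For a given pair, let $j$ be the smallest index with $P_Mw\le r_j^2$. If $j\ge1$, then $\frac\lambda2P_Mw\ge\lambda r_j^2/4$, and the pair contributes at most $\Omega$ to $\tilde W$. If $j=0$, it contributes at most $\Omega+s/(4\lambda M)$.

Integrating this tail bound gives $\mathbb E\exp(c\lambda M(\tilde W-\Omega))\le C$. The claim follows from (6) with $2\theta=c\lambda M$ and Markov's inequality. ∎

To prove the theorem, put

$$A=\sup_g|(\pi-\hat\pi)v_g|,\qquad B(f')=\sup_g|(\mu-\hat\mu)h_{g,f'}|,\qquad W=\sup_{f'\in\mathcal F}\{B(f')-\lambda\hat\mu w_{f'}\}.$$

For every $f'\in\mathcal F$, we have $|R(f')-\hat R(f')|\le A+B(f')\le A+W+\lambda\hat\mu w_{f'}$. Hence

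$$
\begin{aligned}
R(\hat f)&\le\hat R(\hat f)+\lambda\hat\mu w_{\hat f}+A+W\\
&\le\hat R(f)+\lambda\hat\mu w_f+\epsilon_d+A+W\\
&\le R(f)+2\lambda\hat\mu w_f+\epsilon_d+2A+2W .
\end{aligned}
$$

Since $\mathcal G$ is symmetric, the absolute values in $A$ and $B$ can be dropped. As $|v_g|\le\|z-p(x)\|\le1$, Talagrand's inequality bounds $A$. Lemma 6, applied to the points $(x_i,p(x_i))$, bounds $W$. Bernstein's inequality gives $\hat\mu w_f\le2\mu w_f+C\ell/N$. A union bound over these three events completes the proof. ∎

### Proof of Corollary 2

The claim is trivial if $\ell>n$. Otherwise, choose $f$ with $R(f)\le\inf R+1/N$ in Theorem 1. We have $\rho\le1$, $w_f\le1$, and

$$\mathfrak R_{n'}(\{v_g\})\le2\bar{\mathfrak R}_{n'}(\mathcal G),\qquad\Omega_{N'}(\mathcal T_{\mathcal G},\lambda)\le\bar{\mathfrak R}_{N'}(\mathcal H)+\bar{\mathfrak R}_{N'}(\mathcal G)+\lambda/2 .$$

The sequence $j\mapsto j\bar{\mathfrak R}_j$ is nondecreasing and subadditive. Thus $j\bar{\mathfrak R}_j\le\lceil j/i\rceil\,i\,\bar{\mathfrak R}_i\le5j\bar{\mathfrak R}_i$ whenever $j\ge i/4$. Substitution proves the corollary. ∎

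### Proof of Theorem 3

**Lemma 7.** *Under Assumptions 1–3, both $\mathcal T=\mathcal T_{\mathcal G}$ and $\mathcal T=\{(w_f/2,w_f):f\in\mathcal F\}$ satisfy, for $\lambda\in(0,1]$,*

$$\Omega_M(\mathcal T,\lambda)\lesssim\frac{D\ln(e+\lambda^2M/D)}{\lambda M}.$$

*Proof.* Fix points $y_i=(x_i,a_i)$. The value of $h+\lambda w/2$ at $y_i$ is $\gamma_i^g(f(x_i))-\gamma_i^g(a_i)$. Here $\gamma_i^g(z)=g(x_i,z)+\frac\lambda2\|z-a_i\|^2$ for the first family, and $\gamma_i^g(z)=\frac{1+\lambda}2\|z-a_i\|^2$ for the second. These functions are $2$-Lipschitz on $\mathcal Z$.

For $b,b'\in\mathcal Z^M$, put $\|b-b'\|_M^2=M^{-1}\sum_i\|b_i-b_i'\|^2$ and

$$Y(b,b')=\sup_g\frac1M\sum_i\zeta_i\big(\gamma_i^g(b_i)-\gamma_i^g(b_i')\big).$$

Then $Y$ obeys the triangle inequality, and $Y(b,b')\le2\|b-b'\|_M$. Terms that do not depend on $g$ have mean zero, so Assumption 2 gives $\mathbb EY(b,b')\le\sqrt{k/M}\,\|b-b'\|_M$. By bounded differences, $Y-\mathbb EY$ is sub-Gaussian with variance proxy $4\|b-b'\|_M^2/M$. The maximum of $Y$ over $K$ pairs at distance at most $\eta$ therefore has mean at most $\eta(\sqrt k+\sqrt{8\ln K})/\sqrt M$.

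Identify $f$ with $(f(x_i))_{i\le M}$. If $\|f-a\|_M\le r$, join $a$ to $f$ through the points nearest to $f$ in nets of $\mathcal F$ at scales $r2^{-j}$, $j\ge0$. At level $j$ there are at most $(e2^j/r)^{2D}$ links, each of length at most $3r2^{-j}$. Since $k\le D$, the Rademacher complexity in Definition 1 is at most

$$\frac1{\sqrt M}\sum_{j\ge0}3r2^{-j}\Big(\sqrt k+4\sqrt{D\ln(e2^j/r)}\Big)\le Cr\sqrt{\frac{D\ln(e/r)}M}.$$

Let $r_0=\min\{1,\lambda^{-1}\sqrt{D/M}\}$. For $r\le r_0$, the right side is at most its value at $r_0$, because it increases in $r$. For $r\ge r_0$, replace $\ln(e/r)$ by $\ln(e/r_0)$, subtract $\lambda r^2/8$, and maximize over $r$. Both cases give at most $CD\ln(e/r_0)/(\lambda M)$, which proves the lemma. ∎

**Lemma 8.** *Under Assumptions 1–3, the pilot satisfies $\mathbb E\rho^2\lesssim\mathbb E\epsilon_{\mathcal L}+r_n^2$. Moreover, with probability at least $1-\delta$, we have $\rho^2\lesssim\epsilon_{\mathcal L}+(DL_n+\ell)/n$.*

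*Proof.* Put $\phi_f(x,z)=\|z-f(x)\|$ and $\phi_j=\phi_{f_j}$, and let $\phi_{\rm med}$ be the median of $\phi_1,\phi_2,\phi_3$. Two of the three predictions lie within $\phi_{\rm med}$ of $z$. The closest pair is thus at distance at most $2\phi_{\rm med}$, and it contains one of those two predictions. Consequently,

$$\|z-p(x)\|^2\le9\phi_{\rm med}^2\le9\sum_{i<j}\phi_i\phi_j\le9\sum_j\phi_j^2.\tag{7}$$

Let $\bar\phi(x,z)=\mathbb E\phi_1(x,z)$, which is a deterministic function, and put $\alpha^2=\pi\bar\phi^2$. The blocks are independent, so (7) gives $\mathbb E\rho^2\le27\alpha^2$. With $\pi_1$ the empirical measure of the first block,

$$\alpha^2=\mathbb E\,\pi(\bar\phi\phi_1)\le\mathbb E\,\pi_1(\bar\phi\phi_1)+\mathbb E\sup_{f\in\mathcal F}(\pi-\pi_1)(\bar\phi\phi_f).$$

The first term is at most $\alpha\sqrt{\mathbb E\epsilon_{\mathcal L}}$ by Cauchy–Schwarz.

For the second term, symmetrize and condition on the block $y_1,\dots,y_{n_0}$. Put $V^2=\sum_i\bar\phi(y_i)^2$ and, if $V>0$, put $Q=V^{-2}\sum_i\bar\phi(y_i)^2\delta_{x_i}$. The process $\sum_i\zeta_i\bar\phi(y_i)\phi_f(y_i)$ is sub-Gaussian for the metric $V\|f-f'\|_{L_2(Q)}$. By Dudley's inequality and Assumption 3, its expected supremum is at most $CV\sqrt D$. Since $\mathbb EV\le\alpha\sqrt{n_0}$, the second term is at most $C\alpha\sqrt{D/n_0}$.

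Hence $\alpha\le\sqrt{\mathbb E\epsilon_{\mathcal L}}+C\sqrt{D/n}$. Together with $\rho\le1$, this proves the first claim.

For the second claim, apply Lemmas 6 and 7 to each block, using the second family, $a=z$ and $\lambda=1$. With probability at least $1-\delta$, the empirical measures $\pi_j$ of all three blocks satisfy

$$\pi\phi_f^2\le3\pi_j\phi_f^2+C(DL_n+\ell)/n\qquad\text{for all }f\in\mathcal F.$$

Take $f=f_j$ and use (7). ∎

We return to the theorem. Assumption 2 and Jensen's inequality give $\mathfrak R_{n'}(\{v_g\})\le\rho\sqrt{k/n'}$. The pilot is independent of the data in (3). Conditionally on it, Theorem 1 and Lemma 7 give, for each fixed $f$ and with probability at least $1-\delta$,

$$R(\hat f)-R(f)\lesssim\rho\sqrt{\frac{k+\ell}n}+\frac\ell n+\lambda\,\mu w_f+\frac{D\ln(e+\lambda^2N/D)+\ell}{\lambda N}.\tag{8}$$

Part 1 is trivial if $D+\ell>N$. Otherwise, choose $f$ with $R(f)\le\inf R+1/N$. Since $w_f\le1$ and $D\ln(e+1+\ell/D)\lesssim D+\ell$, the last two terms of (8) are $O(\sqrt{(D+\ell)/N})$.

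For part 2, choose $f=f_0$, so that $R(f)=0$ and $\mu w_f=\rho^2$. The last two terms of (8) become $\rho^2\sqrt{n/N}+(DL_n+\ell)/\sqrt{nN}$.

In both parts, substituting the high-probability bound of Lemma 8 finishes the proof. ∎

### Proof of Theorem 4: Upper Bound

The bound $\mathcal M\le1$ is immediate. For fixed $\lambda$ the estimator does not depend on $\delta$, so we may integrate (8). For $\pi\in\mathcal P_\sigma$, least squares gives $\mathbb E\epsilon_{\mathcal L}\le\sigma^2$. Using Lemma 8 and $1/n\le r_n\sqrt{k/n}$, we get for every $f\in\mathcal F$

$$\mathbb ER(\hat f)-R(f)\lesssim(\sigma+r_n)\sqrt{\frac kn}+\lambda\,\mathbb E\mu w_f+\frac{D\ln(e+\lambda^2N/D)}{\lambda N}.$$

If $\sigma>\sqrt{D/N}$, then $\lambda=\sqrt{D/N}$ makes the last two terms $O(\sqrt{D/N})$. Taking the infimum over $f$ proves the bound.

If $\sigma\le\sqrt{D/N}$, then $\sigma\le r_n$. Choose $f$ with mean-squared error at most $\sigma^2$. Then $R(f)\le\sigma$ and $\mathbb E\mu w_f\le2\sigma^2+2\mathbb E\rho^2\lesssim r_n^2$. The stated $\lambda$ satisfies $\lambda^2N/D\le L_n\max\{1,n/D\}$, so the logarithm is at most $2L_n$. The last two terms are then at most a constant times

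$$\lambda r_n^2+\frac{DL_n}{\lambda N}\le2r_n\sqrt{\frac{DL_n}N}+\frac{DL_n}N.\qquad∎$$

### Proof of Theorem 4: Lower Bound

We give four constructions, which together cover every term of (4). In each, $\mathcal Z=[0,1]$ and $\mathcal X$ is finite.

Given a partition $\mathcal X_1,\dots,\mathcal X_\kappa$ of $\mathcal X$, let $\mathcal G_\kappa$ consist of the critics $g(x,z)=s_bz$ for $x\in\mathcal X_b$, where $s\in\{\pm1\}^\kappa$. Then

$$R(f)=\sum_{b\le\kappa}\big|\pi[(z-f(x))\mathbf 1_{\mathcal X_b}(x)]\big|.\tag{9}$$

Assumption 1 holds. Assumption 2 holds for $\kappa\le k$, because

$$\sum_b\mathbb E\Big|\sum_{i:x_i\in\mathcal X_b}\zeta_i(z_i-z_i')\Big|\le\Big(\kappa\sum_i(z_i-z_i')^2\Big)^{1/2}.$$

In the first three constructions $|\mathcal F|\le e^D$, so Assumption 3 is automatic. We also use the fact that, for $0\le\gamma\le1/4$, the divergence between Bernoulli laws with means $(1\pm\gamma)/2$ is at most $3\gamma^2$.

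**1) The term $r_n\sqrt{k/n}$.** Put $d=\min\{\lfloor D\rfloor,n\}$, $\kappa=\min\{\lfloor k\rfloor,n\}$ and $q=\lfloor d/\kappa\rfloor$. Each of the $\kappa$ cells contains $q$ points of mass $1/(2n)$. One extra point in the first cell carries the remaining mass. Use $\mathcal G_\kappa$, and let $\mathcal F$ contain all binary functions that vanish at the extra point. Draw $f_0$ uniformly from $\mathcal F$ and set $z=f_0(x)$.

Let $U_b$ be the set of those among the $q$ points of cell $b$ that are absent from $\mathbf D_l$. Then $\mathbb E|U_b|\ge q/2$. Given all the data, the values of $f_0$ on $U_b$ are independent fair bits. By symmetry and Khintchine's inequality, the $b$th term of (9) has conditional mean at least

$$\frac1{2n}\sqrt{\frac{|U_b|}8}\ge\frac{|U_b|}{2n\sqrt{8q}}$$

for every learner. Since $R(f_0)=0$,

$$\mathcal M\gtrsim\frac{\kappa\sqrt q}{n}\gtrsim\frac{\sqrt{\kappa d}}n\gtrsim r_n\min\{1,\sqrt{k/n}\}.$$

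If $k>n$, this is already a constant. We may therefore assume $k\le n$ from now on.

**2) The term $\sigma\sqrt{k/n}$.** Assume $\sigma>0$. Let $\kappa=\lfloor k\rfloor$, let $x$ be uniform on $\{1,\dots,\kappa\}$, and use $\mathcal G_\kappa$ with singleton cells. Put $\gamma=\frac14\sqrt{\kappa/n}$.

Under $\pi_s$, where $s\in\{\pm1\}^\kappa$, let $z/\sigma$ given $x=b$ be Bernoulli with mean $(1+\gamma s_b)/2$. Let $\mathcal F$ consist of the conditional means $f_s(b)=\sigma(1+\gamma s_b)/2$. Then $\pi_s\in\mathcal P_\sigma$, and $R(f_{s'})=\sigma\gamma\,\mathrm{Ham}(s,s')/\kappa$.

The law of $\mathbf D_u$ does not depend on $s$, so neighboring data laws have divergence at most $3n\gamma^2/\kappa<1/2$. Assouad's lemma gives $\mathcal M\ge\sigma\gamma/4$.

**3) The term $\min\{\sigma,\sqrt{D/N}\}$.** Let $d=\lfloor D\rfloor$ and $\gamma=\frac14\min\{\sigma,\sqrt{d/N}\}$. Take $\mathcal X=\{1,\dots,d\}\times\{\pm1\}$ and use $\mathcal G_1$. For $s\in\{\pm1\}^d$, put

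$$\mu_s(b,u)=\frac{1+\gamma us_b}{2d},\qquad z\equiv\frac{1+\gamma}2,\qquad f_s(b,u)=\frac{1+us_b}2.$$

Let $\mathcal F$ contain all the $f_s$ and the constant $1/2$, so that $|\mathcal F|=2^d+1\le e^D$. The constant has mean-squared error $\gamma^2/4\le\sigma^2$ and risk $\gamma/2$. Under $\mu_s$, we have $R(f_{s'})=\gamma\,\mathrm{Ham}(s,s')/d$, and hence $\inf R=0$.

Replacing the output $1/2$ by a fixed $f_{s'}$ at most doubles the risk. Neighboring data laws have divergence at most $3N\gamma^2/d<1/2$. Assouad's lemma gives $\mathcal M\ge\gamma/8$.

**4) The terms $r_n\sqrt{DL_n/N}$ and $DL_n/N$.** Put $c_0=1/2000$ and

$$
\begin{gathered}
d=\lfloor\min\{D,N\}/2\rfloor,\qquad\bar n=\max\{n,d\},\qquad K=\big\lceil16\sqrt{\bar n/d}\,\big\rceil,\\
t=\frac{c_0}{\bar n},\qquad\gamma=c_0\max\Big\{\sqrt{\frac{\ln K}{\bar nN}},\frac{\ln K}N\Big\},\qquad a=t+\gamma .
\end{gathered}
$$

Since $\bar n\le N$, we have $dKa\le2c_0K^2d/\bar n<1/2$. Checking the two cases of the maximum gives $\gamma^2/a\le c_0\ln K/N$.

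Let $\mathcal X$ be a $d\times K$ grid together with an extra point $o$, and use $\mathcal G_1$. For $j\in\{1,\dots,K\}^d$, let $f_j$ be the indicator of $\{(b,j_b):b\le d\}$. These functions form $\mathcal F$.

To verify Assumption 3, call a grid point heavy if its $Q$-mass exceeds $\eta^2/(2d)$. There are at most $2d/\eta^2$ heavy points. Classify $f_j$ by recording, in each row, the selected point if it is heavy and a blank otherwise. Two functions with the same record are within $\eta$ in $L_2(Q)$. By the arithmetic–geometric mean inequality, there are at most $(1+2/\eta^2)^d\le(e/\eta)^D$ records.

Under $\pi_j$, set $z=f_j(x)$. Give each point $(b,j_b)$ mass $t$, every other grid point mass $a$, and $o$ the remainder. Then $\pi_j\in\mathcal P_0$ and

$$R(f_{j'})=\gamma\,\mathrm{Ham}(j,j').$$

Draw $j$ uniformly, and fix a row $b$ and all other coordinates of $j$. We compare three laws of the data.

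- $P_i$ is the true law when $j_b=i$.
- $P_i'$ is obtained from $P_i$ by setting all responses in row $b$ to zero.
- $P_0'$ is obtained from $P_i'$ by moving input mass $\gamma$ from $o$ to $(b,i)$. It does not depend on $i$.

The total variation distance between $P_i$ and $P_i'$ is at most $nt\le c_0$. Under $P_i'$ and $P_0'$, the response is the same function of $x$, and $o$ has mass at least $1/2\ge a$. Therefore

$$1+\chi^2(P_i'\|P_0')\le(1+2\gamma^2/a)^N\le K^{2c_0}\le K^{1/2}.$$

For any learner with output $f_{\hat j}$, two applications of Cauchy–Schwarz give

$$\frac1K\sum_iP_i(\hat j_b=i)\le c_0+\frac{K^{1/4}}K\sum_i\sqrt{P_0'(\hat j_b=i)}\le c_0+K^{-1/4}\le\frac34 .$$

Summing over the rows yields $\mathcal M\ge d\gamma/4$. If $D>N$, this is at least a constant. If $D\le N$, then $d\asymp D$, $d/\bar n\asymp r_n^2$ and $\ln K\asymp L_n$, so

$$d\gamma\asymp r_n\sqrt{DL_n/N}+DL_n/N.$$

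For $D\le n$, the integers $d$ and $K$ do not depend on $m$, as claimed after (5).

The largest of the four lower bounds is at least a constant times the right side of (4). ∎

### Proof of Theorem 5

Let $\mathcal Z=[-\frac12,\frac12]$, $\kappa=\lfloor k\rfloor$ and $q=\lfloor D/\kappa\rfloor$, and use $\mathcal G_\kappa$. Each cell has mass $1/\kappa$. It contains $q$ *free* points of mass $1/(200n)$, and two *fixed* points that share the remaining mass $\beta\ge1/(2\kappa)$ equally.

Functions in $\mathcal F$ equal $+\frac12$ at the first fixed point of each cell and $-\frac12$ at the second. They are arbitrary at the free points. A grid in the $\kappa q\le D$ free values verifies Assumption 3. Let $z=f_0(x)$, where $f_0\in\mathcal F$ vanishes at the free points.

Write $\mathbf 1_b$ for the indicator of cell $b$, $\mu_u$ for the empirical measure of $\mathbf D_u$, and $S_b=\pi_l(z\mathbf 1_b)$. Then

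$$\mathcal E(f)=\sum_b|\mu(f\mathbf 1_b)|,\qquad d_{\mathcal G}(\pi_l,\pi_u^f)=\sum_b|S_b-\mu_u(f\mathbf 1_b)|.$$

Fix $b$ and put $\theta=\min\{1/(4\sqrt{\kappa n}),\,q/(800n)\}$. We consider three events.

1. The variable $2nS_b$ is a sum of $n$ independent symmetric variables in $\{0,\pm1\}$. Its second moment is $n\beta\ge1/2$, and its fourth moment is at most $5(n\beta)^2$. By the Paley–Zygmund inequality, $|S_b|\ge\theta$ with probability at least $1/20$.
2. Let $U_b$ be the set of free points in cell $b$ that are absent from $\mathbf D_l$. Since $\mathbb E(q-|U_b|)\le q/200$, we have $|U_b|\ge q/2$ with probability at least $99/100$.
3. Let $V_b=\sum_{x\in\mathcal X_b}|\mu_u(x)-\mu(x)|$. Then $\mathbb EV_b\le q/\sqrt{200nm}+\sqrt{2/(\kappa m)}$. Since $1\le q\le n/\kappa$ and $m\ge C_1n^2$, this is at most $\theta/200$ for large $C_1$. Hence $V_b\le\theta/2$ with probability at least $99/100$.

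All three events hold with probability at least $3/100$. Suppose they do, let $f$ minimize (2), and assume $S_b>0$. The other sign is symmetric.

If $\mu_u(f\mathbf 1_b)\ge S_b$, then $\mu(f\mathbf 1_b)\ge\theta-V_b/2\ge\theta/2$.

Otherwise, consider a free point $x$ of cell $b$ with $\mu_u(x)>0$. Raising $f(x)$ slightly, when this is feasible, strictly decreases the penalty. It does not increase the supervised loss if $x\in U_b$ or $f(x)<0$. Optimality therefore forces $f(x)\ge0$, and $f(x)=\frac12$ when $x\in U_b$.

The free points thus contribute at least $\mu_u(U_b)/2\ge q/(800n)-V_b/2$ to $\mu_u(f\mathbf 1_b)$. Replacing $\mu_u$ by $\mu$ costs at most another $V_b/2$, and the two fixed points cancel under $\mu$. So again $\mu(f\mathbf 1_b)\ge\theta-V_b\ge\theta/2$.

Summing over the cells gives

$$\mathbb E\,\mathcal E(f_u^*)\ge\frac{3\kappa\theta}{200}\gtrsim\min\Big\{\sqrt{\frac kn},\frac Dn\Big\}.\qquad∎$$
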